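# Log canonical thresholds of Vandermonde matrix type singularities in several variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aoyagi computed the real log canonical threshold of Vandermonde matrix type singularities with $M$ outputs, $H$ hidden units and $N=1$ input variable. We treat $N\ge2$. For $M\ge N$ and no true units, we give a closed formula at the origin for every $H$ and every finite or infinite set of positive degrees. For the degrees $m,m+Q,m+2Q,\dots$ with $m\ge1$ we prove two further results. If $M\ge N$, we find the least threshold for any number of true units. If $M<N$ and there are no true units, we find the threshold at the origin for all $H$ outside a set of size polynomial in $N$, for fixed $Q,m$. The order of the pole is not determined.

## 1 Introduction

Algebraic geometry enters Bayesian statistics through the log canonical threshold. For a real analytic function $F$ it is

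$$c_{w^*}(F)=\sup\{c:\ |F|^{-c}\text{ is integrable near }w^*\}.$$

Watanabe [12] showed that the threshold of the Kullback function is the leading coefficient of the stochastic complexity. For a three layered neural network with $N$ inputs, $H$ hidden units and $M$ outputs, this function has Vandermonde matrix type singularities (Definition 1).

Aoyagi [1] decomposed these singularities into independent parts, and computed their thresholds for $N=1$ and the degrees $m+Qn$. For $N\ge2$, exact values have been published for small $H$ [2], [4] and for the linear case [6]. Upper bounds are given in [13], [5], [3], [9], [14]. The difficulty is the lower bound, because the $H$ weight vectors may approach any subvariety of $\mathbb R^N$.

In this paper, we first obtain the threshold at the origin for every $H$ and every set of positive degrees when $M\ge N$. The same formula holds beyond an explicit width when $M<N$ and some degree is at least $5N/M$ (Theorem 1). That width can be exponential in $N$. For the degrees $m+Qn$, $m\ge1$, Theorem 2 settles all but polynomially many of the widths below it. For these degrees and $M\ge N$, Theorem 3 allows true hidden units. We do not settle the exceptional widths of Theorem 2, and we do not compute the order of the pole.

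Our upper bound is a variant of those cited above, and its quadratic term comes from matrices of low rank, as in [6]. The new part is the lower bound. It rests on Mustață's jet formula [10], which Treisman [11] applied to the linear case. We view the jets as a fibre power and remove one point and one monomial at a time. Degeneration to monomials is a standard way to bound thresholds [7], and specializing points successively is the idea of the Horace method [8].

Section 2 states the main results, and Section 3 applies them to learning theory. The Appendixes contain the proofs of Theorems 1 and 2.

## 2 Vandermonde matrix type singularities

Throughout, $N\ge2$. We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$ and $x_+=\max\{x,0\}$. The sum of the entries of a vector $I$ is $|I|$.

**Definition 1** Let $\emptyset\ne D\subset\mathbb N$. Take variables $a_{li}\in\mathbb R$, $b_i\in\mathbb R^N$ and nonzero constants $a^*_\alpha\in\mathbb R^M$, $b^*_\alpha\in\mathbb R^N$. Let $AB$ be the matrix with entries

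$$\sum_{i=1}^H a_{li}b_i^I+\sum_{\alpha=1}^r a^*_{l\alpha}(b^*_\alpha)^I\qquad(1\le l\le M,\ I\in\mathbb N_0^N,\ |I|\in D).$$

We keep the columns up to a degree large enough to generate the ideal $\langle AB\rangle$ of all entries.

The singularities of [1] are those of $\|AB\|^2$ for $D=m+Q\mathbb N_0$. In that case the $b^*_\alpha$ are assumed distinct, and distinct up to sign if $Q$ is even.

**Definition 2** Put $n_d=\binom{N+d-1}{d}$. For $k\in D$, let $k^+$ be the next element of $D$, and set

$$P_k=\sum_{d\in D,\ d\le k}n_d,\qquad H_k=\frac MN\sum_{d\in D,\ d\le k}d\,n_d\in\mathbb N .$$

If $k=\max D$, we put $k^+=H_{k^+}=\infty$. With $h=H-H_k$, define

$$\Psi(k,s)=MP_k+\frac{Nh}{k^+}+\Big(\frac1k-\frac1{k^+}\Big)(N-s)(h-s),$$

$$\Lambda_D(H)=\min\{MH,\ \Psi(k,s)\ :\ k\in D,\ 0\le s\le\min(N,H)\}.$$

Note that $\Psi(k,N)=\Psi(k^+,0)$ when $k^+<\infty$.

**Theorem 1** *Let $r=0$. Assume one of the following.*

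*(i) $M\ge N$ and $k_1=\min D$.*

*(ii) $M<N$, and $D$ has a least element $k_1$ with $Mk_1\ge5N$.*

*Then for $k\in D$, $k\ge k_1$ and $h=H-H_k$,*

$$2c_0(\|AB\|^2)=\Lambda_D(H)=\begin{cases}MP_k+\dfrac1{k^+}\Big\lfloor\dfrac{(N+h)^2}4\Big\rfloor-\dfrac1k\Big\lfloor\dfrac{(N-h)^2}4\Big\rfloor,&|h|<N,\\[3mm] MP_k+\dfrac{Nh}{k^+},&H_k+N\le H\le H_{k^+}-N.\end{cases}$$

*If $k_1=\min D$, then also $2c_0(\|AB\|^2)=\Lambda_D(H)=NH/k_1$ for $H\le H_{k_1}-N$. In particular, every $H$ is covered when $M\ge N$.*

**Remark 1** The upper bound of [9] uses only $MH$ and $s=0,N$. In the range of Theorem 1 it is exact except at the $2N-3$ widths nearest to each $H_k$.

**Example 1** Let $M=N=2$. The values of $2c_0$ are as follows.

| $H$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $D=\mathbb N$ | 2 | 7/2 | 5 | 6 | 7 | 8 | 9 | 59/6 | 32/3 |
| $D=\{2\}$ | 1 | 2 | 3 | 4 | 5 | 11/2 | 6 | 6 | 6 |

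**Theorem 2** *Let $r=0$ and $D=m+Q\mathbb N_0$ with $m,Q\ge1$. There is a polynomial $P$, depending only on $Q$ and $m$, such that for all $M\ge1$ and $N\ge2$ the equality $2c_0(\|AB\|^2)=\Lambda_D(H)$ holds for all but at most $P(N)$ values of $H$.*

In all these cases the proofs show that $\Lambda_D(H)$ is also the complex log canonical threshold of $\langle AB\rangle$.

**Theorem 3** *Let $M\ge N$, $D=m+Q\mathbb N_0$ with $m,Q\ge1$, and $1\le r\le H$. Then*

$$2\min_{w^*}c_{w^*}(\|AB\|^2)=r(M+N)+\min\{\Lambda_D(H-r),\ \Lambda_{\mathbb N}(H-r+1)-N\}.$$

(Proof) We use Theorem 1 and the notation and results of Section 4. At a zero $w^*$, group together the units whose $b_i$ equals $b^*_\alpha$, up to sign if $Q$ is even. After changes of sign and translations, $\langle AB\rangle$ is a sum of ideals in disjoint variables, so the thresholds add [1, Theorem 1 and Corollary 1]. A group with $H'\ge1$ units gives the ideal

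$$\mathcal J=\Big\langle\sum_{i=1}^{H'}a_{li}f(b_i)+a^*_lf(0)\ :\ f\in\mathbb R[x],\ 1\le l\le M\Big\rangle,\qquad a^*\ne0,$$

at a point with $b=0$. The $H''$ remaining units give a germ of the ideal with $r=0$. Twice its threshold is at least $\Lambda_D(H'')$ by (1), with equality at the origin.

We claim that the least value of twice the threshold of $\mathcal J$ is $M+\Lambda_{\mathbb N}(H')$. If a jet $b$ extends to a jet $(a,b)$ of $\mathcal J$, evaluation at $0$ is a combination of the evaluations at the $b_i$. The evaluation rank of all polynomials at $b$ is then $e$ plus that of the polynomials without constant term. The solutions $a$ have codimension $M$ times this rank. So the jet formula and Lemma 2(1) give the lower bound.

For the upper bound take the point $a_1=-a^*$, $a_i=0$ $(i>1)$, $b=0$. Choose $\omega$ in Lemma 1 giving $\Lambda_{\mathbb N}(H')$, with $s=0$ or $s=\lfloor(N+h)/2\rfloor\le H'/2$.

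The set $W=\{I\in\mathbb N_0^N:\omega\cdot I<1\}$ has at most $H'$ elements. Indeed, if $H'<H_1+N$ it has $s+1$ elements, and if $H_1+N\le H'\le H_2-N$ it has $N+1$. Otherwise $|W|\le1+P_k\le H_k-N+1\le H'$ for some $k\ge2$.

In the proof of Lemma 1 we may therefore take $U$ close to a matrix with first row $0$, on whose rows the monomials of $W$ are independent. The equations for $I\in W$ then have an exact solution $a$ near the chosen point, and the other generators are $O(\epsilon)$. Translating the set of $a$ in that proof by this solution gives the claim. The monomial $I=0$ contributes the term $M$.

Finally, $\Lambda_D$ and $\Lambda_{\mathbb N}$ are concave by Lemma 2, and $\Lambda_{\mathbb N}(1)=N$. Hence the sum is least when all $H-r$ redundant units lie in one part. Q.E.D.

## 3 Learning theorem

Consider the model $y=\sum_{i=1}^Ha_i\sigma(b_i\cdot x)+(\text{noise})$, with standard normal noise in $\mathbb R^M$. The input has a density with compact support, and the prior is smooth with compact support. Let $K(w)$ be the Kullback function. If the prior is positive at a point where $c_{w^*}(K)$ takes its least value $\lambda$, the stochastic complexity is $\lambda\log n+O(\log\log n)$. The generalization error is $\lambda/n+o(1/n)$, provided that it has an asymptotic expansion [12].

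**Theorem 4** *(a) Let $\sigma$ be real analytic with $\sigma(0)=0$, and let $D$ be the set of degrees in its Taylor series. Let the true function be zero. In the cases covered by Theorems 1 and 2, $c_0(K)=\Lambda_D(H)/2$. If $\sigma$ is a polynomial, this value is $\lambda$.*

*(b) If $\sigma=\tanh$, $M\ge N$, and the true network has $r$ units as in Definition 1 with $1\le r\le H$, then $2\lambda$ is given by Theorem 3 with $Q=2$, $m=1$.*

(Proof) (a) The Taylor coefficients in $x$ of the network function generate $\langle AB\rangle$. On a principalization of this ideal near $w=0$, the function is a local generator times an analytic function which is not identically zero in $x$ at any parameter. So $K$ is comparable to $\|AB\|^2$ near $0$. For a polynomial $\sigma$ they are comparable everywhere, and (1) applies.

(b) The comparison is given in [1, Section 3]. Q.E.D.

## 4 Appendix: Reduction to sets of monomials

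From now on $r=0$. Let $\ell(H)$ be the log canonical threshold of $\langle AB\rangle$ on the whole complex affine space. Computing both thresholds on a log resolution defined over $\mathbb R$ gives

$$2c_{w^*}(\|AB\|^2)\ge\ell(H)\quad\text{for every real }w^*. \tag{1}$$

The same holds for any real ideal.

**Lemma 1** $2c_0(\|AB\|^2)\le\Lambda_D(H)$.

(Proof) The region $\|a\|\le\epsilon$ gives the bound $MH$. For $\Psi(k,s)$, put $\alpha=1/k^+$, $\beta=1/k$ and $\omega=(\alpha,\dots,\alpha,\beta,\dots,\beta)$, with $s$ entries $\alpha$. Let $U$ be a small open set of matrices $(\xi,\xi')\in\mathbb R^{H\times s}\times\mathbb R^{H\times(N-s)}$ near $0$, with $\operatorname{rank}\xi=s$ on its closure. Consider

$$b=(\epsilon^\alpha\xi,\ \epsilon^\alpha\xi G+\epsilon^\beta\xi'),$$

where $G$ runs through a grid of mesh $C\epsilon^{\beta-\alpha}$ in $[0,1]^{s\times(N-s)}$. For large $C$, different $G$ give disjoint sets. Their total volume is of order $\epsilon^{H|\omega|-s(N-s)(\beta-\alpha)}$.

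After the shear defined by $G$, the monomial $x^I$ is $O(\epsilon^{\omega\cdot I})$ at every $b_i$. By the pigeonhole principle and taking differences, the $a$ in a small ball with $\|AB\|=O(\epsilon)$ have volume at least a constant times $\epsilon^{M\sum_I(1-\omega\cdot I)_+}$. This exponent is $MP_k-H_k|\omega|$. The two exponents add up to $\Psi(k,s)$. Q.E.D.

It remains to bound $\ell(H)$ from below. Fix $e\ge1$ and put $R=\mathbb C[t]/(t^e)$. All dimensions and ranks are over $\mathbb C$. For a finite dimensional subspace $L\subset R[x_1,\dots,x_N]$, let $\kappa(L,H)$ be the codimension of

$$X_H(L)=\{(f,b)\in L^M\times(R^N)^H:\ f(b_1)=\dots=f(b_H)=0\}.$$

Let $X^0_H(L)$ be its part with $b_1=0$, with codimension taken inside $\{b_1=0\}$.

**Lemma 2** *(1) Let $\operatorname{rk}(b)$ be the rank of the evaluation $L\to R^H$. Then*

$$\kappa(L,H)=\min_\mu\big(\operatorname{codim}\{b:\operatorname{rk}(b)=\mu\}+M\mu\big).$$

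*In particular, $\kappa$ is nondecreasing in $L$.*

*(2) Let $V$ be the $R$-span of the monomials in $B$. Then $\ell(H)=\inf_e\kappa(V,H)/e$. With $\ell(0)=0$, the function $\ell$ is concave and nondecreasing.*

*(3) $X_H(L)$ has a component $Y$ of maximal dimension which is stable under $(f,b)\mapsto(f,b_{\pi(1)},\dots,b_{\pi(H)})$ for every map $\pi$ of $\{1,\dots,H\}$ to itself.*

*(4) Let $\eta\in\mathbb Z^N$, and let $L_0$ be the limit of $\{f(\lambda^{\eta_1}x_1,\dots,\lambda^{\eta_N}x_N):f\in L\}$ as $\lambda\to0$. The codimension of $X_H(L_0)$ at the origin is at most that of $X_H(L)$. The same holds for $X^0_H$.*

(Proof) (1) follows by projecting to $b$.

(2) By [10], the threshold of an ideal is the infimum over $e$ of the codimension of its set of $R$-points, divided by $e$. By the Smith normal form, a matrix over $R$ and its transpose have the same rank. So (1) shows that this codimension is $\kappa(V,H)$. Let $F_d$ be the set of $f$ whose zero set in $R^N$ has dimension $d$. Projecting to $f$ gives

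$$\kappa(L,H)=\min_d\big(\operatorname{codim}F_d+H(Ne-d)\big),$$

which proves the rest.

(3) Take a minimizing $d$ and an irreducible locally closed $F\subset F_d$ of maximal dimension. Let $S$ be a $d$-dimensional component of the zero set over the geometric generic point of $F$. Let $Y$ be the closure of the image of $S^H$. It is irreducible, has dimension $\dim F+Hd$, and is stable as required.

(4) The spaces form a vector bundle over the $\lambda$-line, and the varieties for $\lambda\ne0$ are isomorphic by maps fixing the origin. Apply upper semicontinuity of the local fibre dimension. Q.E.D.

Being a component, $Y$ is also stable under every connected group acting on $X_H(L)$. In particular, $(f,b)\in Y$ implies $(0,b)\in Y$.

Call $\rho:\mathbb N_0^N\to\{0,\dots,e\}$ a *profile* if it is nondecreasing in each coordinate and equals $e$ outside a finite set. Put $L_\rho=\bigoplus_vt^{\rho(v)}Rx^v$ and $\kappa(\rho,H)=\kappa(L_\rho,H)$. The space $L_\rho$ is invariant under translations by $R^N$, so $X_H(L_\rho)\cong R^N\times X^0_H(L_\rho)$.

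**Lemma 3** *Let $\rho$ be a profile and $H\ge2$. There is $\delta\in\mathbb N_0^N$ such that, for every monomial order $\prec$,*

$$\kappa(\rho,H)\ge(H-1)|\delta|+M(e-\rho(0))+\kappa(\rho',H-1).$$

*Here the profiles $\tilde\rho$ and $\rho'$ are*

$$\tilde\rho(v)=\min\{e,\rho(v)+\delta\cdot v\},\qquad\rho'(v)=\max\{\tilde\rho(v),\ \min_{v'\succ v}\tilde\rho(v')\}.$$

(Proof) Take $Y$ from Lemma 2(3). Let $\delta_j\le e$ be the order in $t$ of $b_{2j}-b_{1j}$ at a general point of $Y$. By stability, every $b_{ij}-b_{1j}$ is divisible by $t^{\delta_j}$ on $Y$.

The set $Y^0=Y\cap\{b_1=0\}$ is irreducible of codimension $\kappa(\rho,H)$. By stability again, it contains a point

$$f=0,\qquad b_2=t^\delta q,\qquad b_3=\dots=b_H=0,$$

where $t^\delta q=(t^{\delta_j}q_j)_j$ and all $q_j$ are units.

Substitute $b_i=t^\delta b_i'$ for $i\ge2$. This linear map has image of codimension $(H-1)|\delta|$, and the image contains $Y^0$. The map $f\mapsto f(t^\delta x)$ sends $L_\rho$ onto $L_{\tilde\rho}$. Hence $X^0_H(L_{\tilde\rho})$ has codimension at most $\kappa(\rho,H)-(H-1)|\delta|$ at the point $f=0$, $b'=(0,q,0,\dots,0)$. Rescaling the coordinates by units, we may assume $q=\mathbf 1=(1,\dots,1)$.

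Restriction to $b_2'=\mathbf 1$ does not increase the local codimension. The space $L=\{f\in L_{\tilde\rho}:f(\mathbf 1)=0\}$ has codimension $e-\rho(0)$ in $L_{\tilde\rho}$. So the codimension of $X^0_{H-1}(L)$ at the origin is at most

$$\kappa(\rho,H)-(H-1)|\delta|-M(e-\rho(0)).$$

Choose $\eta$ inducing $\prec$ on $\{\tilde\rho<e\}$. For $v'\succ v$, the space $L$ contains $t^{\max\{\tilde\rho(v),\tilde\rho(v')\}}(x^v-x^{v'})$. Thus $L_0\supset L_{\rho'}$, and Lemma 2(4), (1) finish the proof. Q.E.D.

**Definition 3** A *plan* is a random finite set $\Gamma\subset\mathbb N_0^N$ together with random monomial orders $\prec_1,\prec_2,\dots$, on a finite probability space. Put $\Gamma_0=\Gamma$. Obtain $\Gamma_i$ from $\Gamma_{i-1}$ by deleting its $\prec_i$-largest element, if there is one. Write $\nu_j(T)=M\sum_{v\in T}v_j$. The plan is *$H$-admissible* if

$$\mathbb E[\nu_j(\Gamma_i)\mid\prec_1,\dots,\prec_i]\le H-1-i\qquad(0\le i<H,\ 1\le j\le N). \tag{2}$$

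If $\Gamma'\subset\Gamma$, then $\Gamma'_i\subset\Gamma_i$. So admissibility passes to subsets.

**Lemma 4** *For an $H$-admissible plan and any profile $\rho$,*

$$\kappa(\rho,H)\ge M\,\mathbb E\sum_{v\in\Gamma}(e-\rho(v)).$$

(Proof) For $H=1$ we have $\Gamma\subset\{0\}$ and $\kappa=M(e-\rho(0))$. For $H\ge2$ take $\delta$ from Lemma 3. List $\Gamma$ as $v^1\succ_1\dots\succ_1v^p$ and put $\mu_s=\min_{s'\le s}\tilde\rho(v^{s'})$. For $s\ge2$,

$$\rho'(v^s)\le\max\{\tilde\rho(v^s),\mu_{s-1}\}=\tilde\rho(v^s)+\mu_{s-1}-\mu_s .$$

Summing and using $\mu_p\ge\rho(0)$, we get

$$e-\rho(0)+\sum_{\Gamma_1}(e-\rho')\ge\sum_\Gamma(e-\tilde\rho)\ge\sum_\Gamma(e-\rho)-\sum_{v\in\Gamma}\delta\cdot v .$$

Given $\prec_1$, the rest of the plan is $(H-1)$-admissible. Apply Lemma 3 and induction, and take expectations. By (2) for $i=0$, the last sum costs at most $(H-1)|\delta|$. Q.E.D.

For $I=(I_1,J)$ with $J\in\mathbb N_0^{N-1}$ and $|I|\in D$, put

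$$\hat I=(u,J),\qquad u=\#\{d\in D:|J|\le d<|I|\}\le I_1,\qquad\deg\hat I=|I| .$$

The map $I\mapsto\hat I$ is injective. Write $\nu_*(T)=M\sum_{v\in T}\deg v$.

**Lemma 5** *Suppose that an $H$-admissible plan consists of points $\hat I$. Then*

$$\ell(H)\ge\min_{\tau\ge0}\Big(HN\tau+M\,\mathbb E\sum_{v\in\Gamma}(1-\tau\deg v)_+\Big).$$

*In particular, $\ell(H)\ge M\,\mathbb E|\Gamma|$ if $\mathbb E\nu_*(\Gamma)\le HN$.*

(Proof) Keep in $V$ all degrees used by the plan, and take $Y\subset X_H(V)$ from Lemma 2(3). Let $\tau e$ be the least order of a coordinate of $b_1$ on $Y$. Substitute $b_i=t^{\tau e}b_i'$, and let $L$ be the $R$-span of the $t^{\tau e|I|}x^I$.

As in Lemma 3, $X_H(L)$ has codimension at most $\kappa(V,H)-HN\tau e$ at a point $f=0$, $b'=(p,\dots,p)$, where $p$ has a unit coordinate. Since $GL_N(R)$ preserves $L$, we may take $p=(1,0,\dots,0)$.

Use the local coordinates $x=(1+z)(1,y)$, in which $x^I=(1+z)^{|I|}y^J$. Let $d_0<d_1<\cdots$ be the elements of $D$ that are at least $|J|$. The matrix $\big(\binom{d_i}{j}\big)_{0\le i,j\le u}$ is invertible. So some combination of $(1+z)^{d_0},\dots,(1+z)^{d_u}$ equals $z^u$ plus higher terms.

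The limit of $L$ under $z\mapsto\lambda z$ therefore contains $t^{\tau ed_u}z^uy^JR$. Thus it contains $L_\rho$, where $\rho(v)=\min\{e,\tau e\deg v\}$ for the degrees kept and $\rho=e$ elsewhere. This $\rho$ is a profile, and Lemmas 2 and 4 give the result. Q.E.D.

## 5 Appendix: Proof of Theorem 1

Let $\Delta_k=\{\hat I:|I|\in D,\ |I|\le k\}$. A *layer* is a set $\{(u,J):u+|J|=d\}$. A *block* is an orbit under cyclic permutations of $J$. A finite union of blocks is *balanced* if the mean of $u$ on its part in layer $d$ is at most $d/N$, for every $d$.

The set $\Delta_k$ is balanced. Indeed, it is given by $u<\#(D\cap[|J|,k])$, so its part in each layer has the form $\{u\le\text{const}\}$. The mean on a full layer is $d/N$.

**Lemma 6** *Let $\Gamma$ be balanced and $\Phi=(\nu_2(\Gamma)-|\Gamma|)_+$. There are orders, each comparing layers first, such that*

$$\nu_j(\Gamma_i)\le|\Gamma_i|+\Phi+2N-2\quad\text{for all }i,j.$$

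*They give an $H$-admissible plan if $H\ge\max\{|\Gamma|,\nu_2(\Gamma)\}+2N$.*

(Proof) For a union of blocks $T$, put $\phi_j(T)=\nu_j(T)-|T|$, so that $\phi_2=\dots=\phi_N$. Put $\psi=(\phi_1+(N-1)\phi_2)/N$. Each point of layer $d$ contributes $Md/N-1$ to $\psi$.

On layer $d$ of $\Gamma$, the mean of the second coordinate lies between $d/N$ and $d/(N-1)$. So this layer has $\phi_2\le0$ if $Md\le N-1$, and $\phi_2\ge0$ if $Md\ge N$. Hence $\phi_1\le\psi\le\phi_2\le\Phi$ on every union of the lowest layers of $\Gamma$. It follows that $\psi\le\Phi$ also between two consecutive such unions.

We delete whole blocks from the highest remaining layer, keeping $\phi_1,\phi_2\le\Phi+N-1$.

- Suppose $\phi_1>\phi_2$. Then $\phi_2\le\Phi$, and that layer still has a point with $u\ge1$. Delete a block with the largest $u$. Then $\phi_1$ does not increase, and $\phi_2$ increases by at most $N-1$.
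- Suppose $\phi_1\le\phi_2$. Then $\phi_1\le\Phi$. Delete a block with the smallest $u$, so that $\phi_1$ increases by at most $N-1$. If $\phi_2$ increases, every block left in the layer has $\phi_2<0$, so the new $\phi_2$ is at most $\Phi$.

Among the blocks with the chosen $u$, take one with the largest Euclidean norm of $J$. Each of its points $(u,J)$ is then the unique maximum of the positive weight $C^2\mathbf 1+(\pm C,J)$ for large $C$. So it is deleted by a monomial order. Within a block, each deletion raises $\phi_j$ by at most $1$. Q.E.D.

We now prove Theorem 1. It suffices to treat $|h|<N$. Indeed, the formula is affine on $[H_k+N-1,H_{k^+}-N+1]$, and on $[0,H_{k_1}-N+1]$ if $k_1=\min D$. So concavity of $\ell$ and Lemma 1 give the other values, with monotonicity in place of concavity if $k^+=\infty$.

For $|h|<N$, the stated value is $\Psi(k,s)$ with $s=\lfloor(N+h)/2\rfloor\le H/2$. By Lemma 1 and (1), we need only show that $\ell(H)$ is at least this value. If $k^+=\infty$, we build the plans below for $D\cup\{k+1\}$ and then discard the points of degree $k+1$.

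**Step 1: the plan for $k\ge2$.** Here $Mk\ge2N$. Put $z_p=h+N+1-2p$ for $1\le p\le N$. Then $z_p\ge-2(p-1)$ and $|z_p|\le2N-2$.

Choose a uniformly random permutation $\pi$ of $\{1,\dots,N\}$ with $\pi(1)=1$. Start from all monomials with degrees in $D\cap[1,k]$, and make the following changes independently.

- If $z_p>0$, add $x_{\pi(p)}^{k^+}$ with probability $z_p/(Mk^+)$.
- If $z_p<0$, remove $x_{\pi(p)}^k$ with probability $|z_p|/(Mk)$.

Let $\Gamma$ be the image of this set under $I\mapsto\hat I$. Given $\pi$, the expectation of $M\sum I_{\pi(p)}$ is $H_k+z_p=H+N+1-2p$. Hence $\mathbb E\nu_*(\Gamma)=HN$, and

$$M\,\mathbb E|\Gamma|=MP_k+\sum_p\frac{(z_p)_+}{k^+}-\sum_p\frac{(-z_p)_+}k$$

is the stated value. By Lemma 5 it remains to check (2).

The order $\prec_i$ compares the coordinate $\pi(p)$ first, where $p\equiv i+1\pmod N$, and breaks ties lexicographically. We say that position $p$ is *served* at the times $p-1,\ p-1+N,\dots$, including time $0$ for $p=1$.

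Consider a coordinate not yet served at time $i$. Given $\prec_1,\dots,\prec_i$, its position is uniform on $\{i+2,\dots,N\}$. The mean of $H+N+1-2p$ over these positions is $H-1-i$, so (2) holds for it.

Let $\sigma_p(n)$ be $M$ times the expected sum of the exponents $I_{\pi(p)}$ of the chosen monomials, with the $n$ largest left out. Given $\pi$, the expectation of $\nu_{\pi(p)}$ after $n$ services is at most $\sigma_p(n)$.

This holds also for $p=1$. The powers $x_1^{d_0},x_1^{d_1},x_1^{d_2},\dots$ have $u=0,1,2,\dots$, and these are at most $0,d_0,d_1,\dots$. So passing to $\hat I$ is at least as good as leaving out the largest exponent.

The last time with exactly $n$ services is $p-2+nN$. Thus (2) follows for these times if $\sigma_p(n)=0$ or

$$\sigma_p(n)\le H+1-p-nN=H_k+z_p+p-(n+1)N. \tag{3}$$

We check $n=1$. If $z_p\ge0$, then $\sigma_p(1)\le H_k+z_p-Mk$. If $z_p\le0$, put $\theta=|z_p|/k\le p-1$. When the pure power is absent, the largest exponent is $k-1$, so $\sigma_p(1)=H_k+z_p-Mk+\theta$. In both cases (3) follows from $Mk\ge2N$.

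**Step 2: case (i), $k\ge2$.** Let $q\ge2$ be the number of monomials divisible by $x_1$ with degrees in $D\cap[1,k]$. Then $H_k\ge M(q+k-1)$, and the smallest positive exponent is $1$. The function $\sigma_p$ is convex, so it suffices to check (3) at the last $n$ where it can be positive.

If $z_p>0$, this is $n=q$, with $\sigma_p(q)=z_p/k^+$. The right side of (3) is at least $z_p$, since $M\ge N$.

If $z_p\le0$, this is $n=q-1$, with $\sigma_p(q-1)=M-\theta$. The right side of (3) is at least $k(M-\theta)+p-N$. This is at least $M-\theta$, because $M-\theta\ge N-p$.

**Step 3: case (ii).** Use the orders of Step 1 up to time $2N-1$. Since $\sigma_p(2)\le H_k-Mk\le H-2N$, condition (2) holds up to that time. Moreover $\Gamma_{2N-1}\subset\Delta^-$, where $\Delta^-$ is $\Delta_k$ without the images of $x_2^k,\dots,x_N^k$.

The set $\Delta^-$ is balanced. Indeed, $(k,0)\notin\Delta_k$, so its layer $k$ is the part $\{u\le\text{const}\}$ of a set symmetric in all $N$ coordinates. Also $\nu_2(\Delta^-)=H_k-Mk\le H_k-5N$.

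Let $d'<N$ be the largest integer below $N/M$. Then $\sum_{d\le d'}n_d=\frac{d'+1}Nn_{d'+1}\le n_k$. Hence

$$H_k-P_k=\sum_{d\in D,\ d\le k}(Md/N-1)n_d\ge4n_k-n_k\ge5N .$$

As $H-2N+1\ge H_k-3N$, Lemma 6 gives $(H-2N+1)$-admissible orders for $\Delta^-$. They complete the plan.

**Step 4: case (i), $k=1$.** Now $H=M+h$. Put $g=N+h$, $\alpha=\lfloor g/2\rfloor$ and $\beta=g-1-\alpha$. Then $0\le\beta\le\alpha\le N-1$, and $\alpha+\beta\le H-1$ because $M\ge N$.

Let $\varepsilon_0,\dots,\varepsilon_{N-1}$ be the unit vectors, with $\varepsilon_0$ in the direction of $u$. For $j\ge1$, the points $0,\varepsilon_j$ have degree $1$, and $\varepsilon_0,2\varepsilon_j$ have degree $k^+$. We use one fixed order with

$$2\varepsilon_1\succ\dots\succ2\varepsilon_{N-1}\succ\varepsilon_0\succ\varepsilon_1\succ\dots\succ\varepsilon_{N-1}\succ0 .$$

We attach points to cells $(i,j)$, where $1\le i<H$ and $1\le j<N$. Choose $c$ uniformly among the $M$ integers from $\alpha-N+1$ to $H-1-\beta$. The set $\Gamma$ contains $0$, and contains $\varepsilon_j$ for each cell $(j+c,j)$. If $1\le c\le\alpha$, toss a fair coin.

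- On heads, add $\varepsilon_0$ and the points $2\varepsilon_j$ with $N-c<j<N$, attached to the cells $(j+c-N,j)$.
- On tails, if $c\le\beta$, add $\varepsilon_0$ and the points $2\varepsilon_j$ with $1\le j<c$, attached to the cells $(j+H-c,j)$.

The three kinds of cells lie on different diagonals, so each cell contributes at most $1$ to the expected $\nu$ of its coordinate. A point attached to $(i,j)$ is deleted by time $i$. This gives (2) for the coordinates of $J$. The point $\varepsilon_0$ is deleted at time $c$, so $\mathbb E\nu_1(\Gamma_i)\le(\alpha-i)_+\le H-1-i$.

Put $G=\lfloor g^2/4\rfloor=\binom{\alpha+1}2+\binom{\beta+1}2$. Multiplied by $M$, the expected number of points of degree $k^+$ is $G/2$, and that of degree $1$ is

$$M+(H-1)(N-1)-\tbinom\alpha2-\tbinom\beta2=HN-G .$$

Since $k^+\ge2$, Lemma 5 gives $\ell(H)\ge HN-G+G/k^+$. This is the stated value. Q.E.D.

## 6 Appendix: Proof of Theorem 2

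By Theorem 1 we may assume that $M<N$, that $N$ is large in terms of $Q,m$, and that $H<H_{k_1}$. All degrees $k$ used below satisfy $k\le k_1\le5N+Q+m$. A quantity is *small* if it is bounded by a polynomial in $N$ depending only on $Q,m$.

Let $\gamma$ be the piecewise linear function with $\gamma(0)=0$ and $\gamma(H_k)=P_k$. On the segment ending at $H_k$, its slope is $N/(Mk)$ and $M\gamma(H)=\Psi(k,0)$. The function $\gamma(H)-H$ is concave, and its nonzero slopes have absolute value at least $1/(N+1)$. Let $H^\circ<H_{k_1}$ be its largest zero.

We exclude the widths within a suitable small distance of $H^\circ$ or of some $H_k$, $k\le k_1$. Their number is small. For the other widths we show $\ell(H)\ge M\min\{H,\gamma(H)\}$, which suffices by Lemma 1.

For a real number $H'$ on the segment ending at $H_k$, give weight $1$ to the points of degree less than $k$. Give a common weight to the points of degree $k$, so that the total weight is $\gamma(H')$. This weighted set $\Delta(H')$ is balanced, with $\nu_2=H'$ and $\nu_*=NH'$.

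A balanced weighted set with fractional weights only in degree $k$ can be *rounded* to a balanced set. There are $k+1$ classes of points of degree $k$ with the same $(u,|J|)$. In each class choose whole blocks of positive weight, whose total size is within $N$ of the weight of the class. Round up if $Nu\le u+|J|$, and down otherwise. The size, $\nu_*$ and each $M\sum I_j$ change by at most the small number $E=(k_1+1)NMk_1$.

**Step 1: $H<H^\circ$.** Put $X=2E+\binom{N+3}3+5M(m+Q+3)$ and

$$g^*=\max_H(\gamma(H)-H)=\sum_{d\in D}(1-Md/N)_+\,n_d .$$

If $g^*<X$ or $N\le6M$, then $g^*$ is small, and so is $H^\circ$. Indeed, a segment on which $\gamma(H)-H$ is constant has length $n_d$ with $Md=N$, and either $d=m$ or $n_d\le N^Qn_{d-Q}\le N^{Q+1}g^*$. So we assume $g^*\ge X$ and $N>6M$.

Take the largest $H'$ with $\gamma(H')-H'=X$. Then $H^\circ-H'\le(N+1)X$. Round $\Delta(H')$ and delete the layers $0,1,2,3$. The resulting balanced set $\Gamma'$ has

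$$|\Gamma'|\ge H'+E+5M(m+Q+3),\qquad\nu_2(\Gamma')\le|\Gamma'| .$$

Take $4N$ blocks with $u=0$ and $|J|=3$. Form $\Gamma$ by adding to $\Gamma'$ the point $0$ and one independent uniform point from each of these blocks. Each such point contributes at most $3M/(N-1)\le1/2$ to $\mathbb E\nu_j$.

First delete $\Gamma'$ by Lemma 6. During this stage the expected $\nu_j$ is at most $|\Gamma'_i|+4N$. Then delete the random points in order of decreasing norm, each by an order depending on that point only.

This plan is $|\Gamma|$-admissible, and $\nu_*(\Gamma)\le N|\Gamma|$. Lemma 5 gives $\ell(|\Gamma|)\ge M|\Gamma|$. By concavity, $\ell(H)\ge MH$ for all $H\le H'$.

In the remaining steps $H>H^\circ$, and $H$ lies on the segment ending at $H_k$. Then $Mk\ge N+1$, and we may assume that $H-\gamma(H)$ exceeds any prescribed small number. It suffices to find an $H$-admissible plan in $\Delta_k$ which contains all points of degree less than $k$ and has $\mathbb E\nu_*\ge HN$. For such a plan, the minimum in Lemma 5 is attained at $\tau=1/k$ and equals $M\gamma(H)$.

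**Step 2: $H>H^\circ$ and $Q\ge2$.** Put $X=N(E+2N)$. Layer $k$ of $\Delta(H+X)$ consists of the points with $u=0$, $|J|=k$. It carries the fraction $N/(N+k-1)$ of the contribution of degree $k$ to $\nu_2$. Since $H$ is far from the ends of its segment, we can lower the weight of this layer so that $\nu_2$ drops by $X+X/N$.

The weighted set stays balanced, and now has $\nu_2=H-X/N$ and $\nu_*=NH+X/N$. After rounding we have

$$\nu_2\le H-2N,\qquad\nu_*\ge NH,\qquad|\Gamma|\le\gamma(H+X)+E\le H-2N .$$

Lemma 6 gives the plan.

**Step 3: $H>H^\circ$ and $Q=1$.** Here $\hat I=I$ whenever $|J|\ge m$. Put $E'=E+Mk_1n_{m-1}$ and $T=8N(E'+N)$. Fix an integer $c\ge m$, depending only on $m$, such that $\binom{N-2+c}c\ge T$ for large $N$. We may assume $k\ge4c$, since otherwise $H_k$ is small. The symmetric set

$$O=\{I:\ |I|=k,\ \max_jI_j\ge k-2c\}$$

has small size.

Give weight $1$ to the degrees less than $k$, weight $0$ to $O$, and a common weight to the rest of degree $k$. Choose this weight so that $M\sum I_j=H-T(1+\frac1{2N})$ for every $j$. Then raise to $1$ the weights of the $n_{m-1}$ monomials of degree $k$ with $|J|<m$.

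The layers below $k$ are now those of $\Delta_k$, and layer $k$ is symmetric. So we can round to a balanced set $\Gamma'$. Its sums $\mu_j=M\sum I_j$ are within $E'$ of $H-T(1+\frac1{2N})$, and $|\Gamma'|$ exceeds $\gamma(H)$ by at most a small number. By Lemma 6, $\Gamma'$ has $(H-T)$-admissible orders. The powers of $x_1$ alone show that

$$\nu_1(\Gamma')\le\mu_1-Mm(k-m+1)\le\mu_1-N .$$

Define $z\in\mathbb R^N$ by $Tz_1=H+N-1-\mu_1$ and $Tz_j=H-1-\mu_j$ for $j\ge2$. Then $|z_j-1-\frac1{2N}|\le\frac1{8N}$.

Among the $I$ with $|I|=k$ and $\max_jI_j=k-c$, there are $\binom{N-2+c}c$ orbits under rotation of all $N$ coordinates. Take $T$ of them, in order of decreasing norm. From each, independently, we choose at most one point $I$, so that the expectation of $MI$ is $z$.

Such a choice exists. The probabilities solve a linear system with matrix $M((k-c)\,\mathrm{Id}+C)$, where $C\ge0$ is circulant with row sums $c$. The inverse has norm at most $2/(Mk)$ in the maximum norm, so the solution is positive. Its sum is $|z|/(Mk)\le1$.

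Let $\Gamma$ be $\Gamma'$ together with the chosen points. Then $\mathbb E\nu_*(\Gamma)=NH$. The points of $\Gamma'$ in layer $k$ have squared norm less than $k(k-2c)\le(k-c)^2$. So at time $i\le T$ the weight $C'\mathbf 1+I$, with $C'$ large, deletes the point $I$ chosen from the $i$th orbit, if it is still present. If no point was chosen, use any fixed order.

For $i\le T$, the left side of (2) is therefore at most

$$\nu_j(\Gamma')+(T-i)z_j\le H-1-iz_j\le H-1-i .$$

Since $\Gamma_T\subset\Gamma'$, the orders for $\Gamma'$ complete the plan. Q.E.D.
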